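# Sharp calibration limits for trade execution under fast mean-reverting volatility and Gaussian microstructure noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Execution strategies derived under fast mean-reversion improve as the mean-reversion time $\epsilon$ shrinks, but their inputs must be estimated from noisy prices. We determine how far this limits them in the model of Evangelista and Thamsten. Volatility is a stationary exponential Ornstein–Uhlenbeck process, without leverage, whose three parameters lie in a compact box. The trader receives $n\ge1/\epsilon$ quotes per unit of time with i.i.d. Gaussian noise of known variance. She observes liquidity and knows its law. For strictly concave impact, positive risk aversion and a fixed calibration window, we prove that the minimax regret has order $\min\{1,\epsilon+n^{-5/2}\epsilon^{-4}\}$ as $\epsilon\to0$. It therefore vanishes exactly when $\epsilon n^{5/8}\to\infty$. The same condition decides whether the speed of mean-reversion can be estimated. Under linear impact the regret has no such threshold. If volatility is an unknown bounded Lipschitz function of a two-dimensional factor, the critical exponent is $1/2$ instead of $5/8$.

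## 1. Introduction

### 1.1. Execution with a calibrated model

A trader liquidating a large position weighs price impact against inventory risk (Almgren and Chriss, 2001). When liquidity and volatility are random, as in Almgren (2012), the optimal rate generally has no closed form.

Evangelista and Thamsten (2023), henceforth ET, let both revert to their means in a short time $\epsilon$. Their impact per share is $\kappa|\nu|^\phi$, and they charge inventory at the rate $\gamma\sigma^{1+\phi}|Q|^{1+\phi}$. For bounded coefficients, they approximate the value function within $O(\epsilon)$. A first-order correction reduces the error to $O(\epsilon^2)$ away from the terminal time.

To use these approximations, ET estimate a volatility path from noisy quotes by the method of Zhang et al. (2005), and fit an exponential Ornstein–Uhlenbeck (expOU) process to it. Their $\epsilon$ is the reciprocal of the fitted speed, and their estimate of $\phi$ is about $0.28$. We ask how accurate the whole procedure can become if both the estimator and the strategy may be replaced by arbitrary ones.

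### 1.2. Fast mean-reversion and microstructure noise

The leading-order strategy depends on volatility through $\mathbb E\sigma^{1+\phi}$. For $\phi=1$ this is the mean variance. For $\phi<1$ it also depends on the amplitude of the fluctuations of volatility.

The following heuristic suggests when that amplitude can be measured. Price moves stand out from the noise over windows of length about $n^{-1/2}$. If $r=\epsilon\sqrt n$ is small, the variance averaged over one window has $j$-th cumulant of order $r^{j-1}$, and the available windows leave a sampling error of order $n^{-1/4}$. The second cumulant confounds amplitude with speed. The third separates them, and it is visible when $r^2\gg n^{-1/4}$, that is, when $\epsilon\gg n^{-5/8}$. Our main task is to prove that no other use of the data does better.

### 1.3. Related literature

Besides ET, Fouque et al. (2022) and Chan et al. (2025) develop fast-factor expansions for trading problems. These expansions take the parameters as given. Fouque et al. (2003) estimate a short volatility time scale empirically.

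Under noise, Gloter and Jacod (2001) establish the optimal rate $n^{-1/4}$ for a parametric diffusion coefficient. Munk and Schmidt-Hieber (2010) give nonparametric lower bounds. Reiß (2011) reduces the experiment to a Gaussian shift when volatility stays in a ball of sufficiently smooth functions. That reduction does not cover volatility fluctuating within a window of length $n^{-1/2}$.

Without noise, minimax rates for features of a latent volatility appear in Hoffmann (2002), Chong et al. (2024) and Liu (2026). There the time scale of volatility does not shrink with $n$. We know of no earlier minimax rate or identification threshold for fast mean-reverting volatility observed under noise.

We borrow several ideas:

- pre-averaging, from Podolskij and Vetter (2009);
- fitting moments of integrated variance, as in Bollerslev and Zhou (2002);
- moment matching in lower bounds, as in Lepski et al. (1999);
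- Malliavin representations of scores, from Gobet (2001);
- iterated integration by parts for cumulants, from Nourdin and Peccati (2010);
- a phase-shift construction from multi-reference alignment (Bandeira et al., 2020).

### 1.4. Our contributions

We assume Gaussian noise, no leverage, a known law of liquidity, $\gamma>0$ and $\epsilon\ge1/n$; see (H1)–(H3) below. The expOU model has a level, an amplitude and a speed. For a fixed calibration window and $\epsilon\to0$, Theorem 5.1 gives the following exact orders.

| Impact | Unknown parameters | Minimax regret | It vanishes |
|---|---|---|---|
| $\phi=1$ | all three | $\epsilon+n^{-1/2}$ | always |
| $\phi<1$ | level | $\epsilon+n^{-1/2}$ | always |
| $\phi<1$ | level, amplitude | $\min\{1,\epsilon+n^{-3/2}\epsilon^{-2}\}$ | iff $\epsilon n^{3/4}\to\infty$ |
| $\phi<1$ | all three | $\min\{1,\epsilon+n^{-5/2}\epsilon^{-4}\}$ | iff $\epsilon n^{5/8}\to\infty$ |

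The lower bounds cover strategies that keep learning while they trade. The upper bounds are attained by ET's leading-order strategy with a three-moment calibration. Hence no higher-order correction improves these orders.

We also obtain the minimax rate for the parameters themselves, for every length of the calibration window. When $n^{-5/8}\ll\epsilon\ll n^{-1/2}$, they can be learned although the quotes reveal almost nothing about spot volatility (Corollary 3.5). Finally, for $\phi<1$ and each $\beta\in\,]1/2,1]$, we construct two fixed bounded volatility models that call for different strategies and are asymptotically indistinguishable at $\epsilon=n^{-\beta}$ (Theorem 5.3).

### 1.5. Structure of the paper

Section 2 presents the model and reduces regret to estimation. Section 3 bounds the information in the quotes, and Section 4 builds the estimator. Section 5 contains the accuracy results and Section 6 concludes. Appendix A proves the cumulant expansion.

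### 1.6. Some notations

- The constants $c,C>0$ may change between lines. They may depend on the fixed data of the model, but not on $n,\epsilon,L$ or on the unknown parameters $\theta,\rho$.
- We write $x\asymp y$ for $cy\le x\le Cy$, and $x\wedge y$ for the minimum.
- The Euclidean norm of a vector or tensor is $|\cdot|$, the norm of $L^\ell(\mathbb P)$ is $\|\cdot\|_\ell$, and $\mathrm{TV}$ is total variation distance.
- For a tuple of times $\mathbf t$, $\operatorname{diam}(\mathbf t)$ is its largest entry minus its smallest.

## 2. The model

### 2.1. Dynamics of the state variables and observations

The trader collects data on $I=[-L,T]$ and trades on $[0,T]$. Given a two-sided $d$-dimensional Brownian motion $W$, the volatility factor is the stationary process

$$Z_t=\sqrt{2\lambda/\epsilon}\int_{-\infty}^te^{-\lambda(t-u)/\epsilon}\,dW_u.\tag{2.1}$$

The variance $V_t=\sigma_t^2$ is a positive function of $Z_t$. The impact coefficient is $\kappa_t=\kappa(Z^0_t)$. Here $Z^0$ is a scalar process of the form (2.1), with a fixed rate $\lambda^0$ and a driver $W^0$ that has correlation $\rho\in[-1,1]$ with $W^1$ and is independent of the other coordinates.

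The price and the quotes are

$$S_t=\int_{-L}^t\sigma_u\,dB_u,\qquad Y_i=S_{t_i}+\tau\xi_i,\qquad t_i=-L+i/n,\quad 1\le i\le N:=\lfloor n(L+T)\rfloor.$$

Throughout, we assume the following.

- **(H1)** The Brownian motion $B$, the pair $(W^0,W)$ and the i.i.d. standard normal variables $\xi_i$ are independent. The numbers $\tau,\lambda^0>0$ are known. So is the continuous function $\kappa$, which is bounded above and away from zero.
- **(H2)** The numbers $n\ge1$, $L\ge1$ and $\epsilon\in[1/n,1]$ are known.

When $\lambda$ is unknown, (H2) specifies only the order of magnitude of the mean-reversion time $\epsilon/\lambda$. Our main model is the one that ET fit to their data, without the truncation they apply in simulations.

- **(H3)** We have $d=1$ and $V_t=\mu\exp(\sqrt\omega Z_t-\omega/2)$, with $\theta=(\mu,\omega,\lambda)\in\Theta_k$ for some $k\in\{1,2,3\}$. In the box $\Theta_k$, the first $k$ coordinates range over nondegenerate compact subintervals of $]0,\infty[$. The others are positive and known.

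### 2.2. Performance criteria and regret

Fix $\phi\in\,]0,1]$ and $q,\gamma,A,T>0$, and put $p=1+\phi$. Let $\mathcal F_t$ contain all the randomness up to time $t$. For a square-integrable progressive rate $\nu$, set $Q_t=q+\int_0^t\nu_u\,du$ and

$$\mathcal C(\nu)=\mathbb E\Big[\int_0^T\big(\kappa_t|\nu_t|^p+\gamma\sigma_t^p|Q_t|^p\big)dt+A|Q_T|^p\Big],\qquad \operatorname{Reg}(\nu)=\mathcal C(\nu)-\inf\mathcal C.$$

This is ET's criterion with the sign reversed, averaged over the initial factors.

The *data* are the quotes and the path of $Z^0$ on $I$. An *estimator* is a measurable function of the data. A strategy is *data-driven* if $\nu_t$ is a function of the data received up to time $t$. Neither may depend on the unknown parts of the model.

Write $a_t=\kappa_t^{-1/\phi}$, $\bar a=\mathbb Ea_0$ and $G=\gamma\,\mathbb E\sigma_0^p$. Under (H3),

$$G=\gamma\mu^{p/2}e^{-(1-\phi^2)\omega/8}.\tag{2.2}$$

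Let $\mathcal G\subset\,]0,\infty[$ be a compact interval containing all possible values of $G$. For $g\in\mathcal G$, define

$$u_g'=\phi\bar a\,u_g^{p/\phi}-g,\quad u_g(T)=A,\qquad H^g_t=a_tu_g(t)^{1/\phi},\qquad Q^g_t=qe^{-\int_0^tH^g},\qquad \nu^g=-H^gQ^g.$$

Then $-u_G$ is ET's leading-order approximation $z_0$, and $\nu^G$ is their leading-order strategy.

The function $u_g$ stays between $A$ and $(g/(\phi\bar a))^{\phi/p}$. Moreover,

$$\partial_gu_g(t)=\int_t^T\exp\Big(-p\bar a\int_t^su_g^{1/\phi}\Big)ds\asymp T-t.$$

Consequently, on every path,

$$H^g\asymp1,\qquad |H^g-H^{g'}|\le C|g-g'|,\qquad |Q^g_T-Q^{g'}_T|\asymp|u_g(0)-u_{g'}(0)|\asymp|g-g'|.\tag{2.3}$$

### 2.3. Some previous results

We use four standard facts.

**Mixing.** For $2\le\ell<\infty$ and $s\ge t$,

$$\|\mathbb E[f(Z_s)\mid\mathcal F_t]-\mathbb Ef(Z_0)\|_\ell\le2e^{-2\lambda(s-t)/(\ell\epsilon)}\|f(Z_0)\|_\ell,\tag{2.4}$$

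and likewise for $Z^0$. This follows by interpolating the $L^2$ spectral gap with the trivial $L^\infty$ bound.

**Hermite tensors.** Let $\varphi$ be the standard normal density on $\mathbb R^N$ and $\mathrm{He}_m=(-1)^m\nabla^m\varphi/\varphi$. For every symmetric $m$-tensor $U$,

$$\int\langle \mathrm{He}_m,U\rangle^2\varphi=m!\,|U|^2.\tag{2.5}$$

**Malliavin calculus.** Let $D$ be the derivative with respect to $W$. For functionals $X,X'\in\mathbb D^{1,2}$ of $W$, the Clark–Ocone formula gives

$$\mathbb E[XX']=\mathbb EX\,\mathbb EX'+\mathbb E\int_{\mathbb R}\mathbb E[D_uX\mid\mathcal F_u]\cdot D_uX'\,du.\tag{2.6}$$

Also, $D_s\mathbb E[X\mid\mathcal F_u]=\mathbf 1_{s\le u}\mathbb E[D_sX\mid\mathcal F_u]$. See Nualart (2006, Sections 1.2–1.3).

**Le Cam's two-point bound.** For laws $P_0,P_1$, numbers $g_0,g_1$ and any statistic $\hat g$,

$$\max_i\mathbb E_i(\hat g-g_i)^2\ge\tfrac14(g_0-g_1)^2\big(1-\mathrm{TV}(P_0,P_1)\big).\tag{2.7}$$

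### 2.4. From regret to estimation

**Proposition 2.1.** *Consider a class of models with $G\in\mathcal G$, $\lambda\ge c$ and $\|V_0\|_\ell\le C_\ell$ for every finite $\ell$.*

*(a) We have $|\inf\mathcal C-u_G(0)q^p|\le C\epsilon$ and $\operatorname{Reg}(\nu^G)\le C\epsilon^2$.*

*(b) If an estimator $\hat G\in\mathcal G$ uses only data up to time $0$, then $\operatorname{Reg}(\nu^{\hat G})\le C\,\mathbb E(\hat G-G)^2+C\epsilon^2$.*

*(c) For every data-driven $\nu$ there is an estimator $\hat G$ such that $\mathbb E(\hat G-G)^2\le C\operatorname{Reg}(\nu)+C\epsilon^2$ throughout the class.*

*Proof.* Replacing $Q_t$ by $(\min_{s\le t}Q_s)^+$ increases neither $|Q|$ nor $|\nu|$, and it keeps a data-driven strategy data-driven. We may therefore assume $0\le Q\le q$.

Put $u=u_G$, $\delta_t=\nu_t+H^G_tQ_t$, and

$$\Phi_t=\kappa_t|\nu_t|^p+puQ_t^\phi\nu_t+\phi a_tu^{p/\phi}Q_t^p,\qquad \chi_t=\gamma\sigma_t^p-G-\phi u^{p/\phi}(a_t-\bar a).$$

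The quantity $\Phi_t/\kappa_t$ is the first-order Taylor remainder of $|\cdot|^p$ about the bounded point $-H_t^GQ_t$, evaluated at $\nu_t$. Hence $\Phi_t\ge c(\delta_t^2\wedge|\delta_t|^p)$. Write $\Phi(\nu)=\mathbb E\int_0^T\Phi_t\,dt$.

Differentiating $uQ^p$ gives

$$\mathcal C(\nu)=u(0)q^p+\Phi(\nu)+\mathbb E\int_0^T\chi_tQ_t^p\,dt.$$

Let $\Xi_t=\int_t^T\mathbb E[\chi_s\mid\mathcal F_t]\,ds$. By (2.4), $\|\Xi_t\|_\ell\le C_\ell\epsilon$. Since $\mathbb E\chi_t=0$, Fubini's theorem yields

$$\mathcal C(\nu)=u(0)q^p+\Phi(\nu)+p\,\mathbb E\int_0^T\Xi_tQ_t^\phi\nu_t\,dt.\tag{2.8}$$

From $(Q-Q^G)'=-H^G(Q-Q^G)+\delta$ we get $|Q-Q^G|\le\int_0^T|\delta|$. As $Q^\phi\nu=Q^\phi\delta-H^GQ^p$, the last terms of (2.8) for $\nu$ and for $\nu^G$ differ by at most

$$C\,\mathbb E\int_0^T\Big(|\Xi_t|+\int_0^T|\Xi_s|\,ds\Big)|\delta_t|\,dt.$$

Young's inequality gives $xy\le\eta\,(y^2\wedge y^p)+C_\eta(x^2+x^{p/\phi})$ for $x,y\ge0$ and $\eta>0$. Since $p/\phi\ge2$ and $\Phi(\nu^G)=0$, we conclude that

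$$|\mathcal C(\nu)-\mathcal C(\nu^G)-\Phi(\nu)|\le\tfrac12\Phi(\nu)+C\epsilon^2.$$

Together with (2.8), this proves (a) and

$$\tfrac12\Phi(\nu)-C\epsilon^2\le\operatorname{Reg}(\nu)\le\tfrac32\Phi(\nu)+C\epsilon^2.\tag{2.9}$$

For $\nu=\nu^{\hat G}$, both $\nu_t$ and $-H^G_tQ_t$ lie in $[-C,-c]$. Thus $\Phi_t\le C\delta_t^2\le C(\hat G-G)^2$, which gives (b).

For (c), let $\hat G$ minimize $|Q^g_T-Q_T|$ over $g\in\mathcal G$. This is a function of the data. With $X=\int_0^T(\delta^2\wedge|\delta|^p)\,dt$, (2.3) gives

$$c|\hat G-G|\le|Q_T-Q_T^G|\le\int_0^T|\delta|\le\sqrt{TX}+X.$$

Since $\hat G-G$ is bounded, $(\hat G-G)^2\le CX$. Now apply (2.9). ∎

## 3. The information in noisy quotes

### 3.1. Estimates conditional on volatility

Let $x$ range over a compact interval. We call $V^x_t=F(x,Z^x_t)$ a *regular family* if:

- $Z^x$ is given by (2.1) with a smooth rate $\lambda(x)>0$;
- $F$ is smooth and positive;
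- $F$, $1/F$ and each derivative of $F$ admit a bound $Ce^{C|z|}$.

Fix such a family, and let $P_x$ be the law of $Y$. Put $e_t=(\mathbf 1_{t\le t_i})_{i\le N}$. Given $W$, the vector $Y$ is centered Gaussian with covariance

$$\Sigma=\tau^2\,\mathrm{Id}+\int_IV_t\,e_te_t^\intercal\,dt.$$

We write $\tilde e_t=\Sigma^{-1/2}e_t$. For bounded measurable $f$, set $\Psi(\Sigma)=\int f\,d\mathcal N(0,\Sigma)$. Let $\partial_t$ denote differentiation in $\Sigma$ along $e_te_t^\intercal$. For $\mathbf s\in I^j$, put $\partial_{\mathbf s}=\partial_{s_1}\cdots\partial_{s_j}$.

**Lemma 3.1.** *There is a symmetric tensor $M_j=M_j(f,\Sigma)$, not depending on $\mathbf s$, such that*

$$\partial_{\mathbf s}\Psi(\Sigma)=\big\langle M_j,\tilde e_{s_1}^{\otimes2}\otimes\cdots\otimes\tilde e_{s_j}^{\otimes2}\big\rangle,\qquad |M_j|^2\le(2j)!\int f^2\,d\mathcal N(0,\Sigma).$$

*Proof.* The Gaussian density satisfies $\partial_t\varphi_\Sigma=\frac12(e_t\cdot\nabla)^2\varphi_\Sigma$. Iterating and changing variables gives the formula with

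$$M_j=2^{-j}\int f(\Sigma^{1/2}y)\,\mathrm{He}_{2j}(y)\,\varphi(y)\,dy.$$

The bound follows from (2.5) and the Cauchy–Schwarz inequality. ∎

The same proof applies with arbitrary vectors in place of $e_t$. Hence every derivative of $\Psi$ is bounded on $\{\Sigma\ge\frac12\tau^2\mathrm{Id}\}$.

**Lemma 3.2.** *For any tensor-valued function $w$ on $I$, any $s,t\in I$ and any finite $\ell$,*

$$\Big|\int_I\tilde e_t\otimes w_t\,dt\Big|^2\le\int_I\frac{|w_t|^2}{V_t}\,dt,\tag{3.1}$$

$$|\tilde e_t-\tilde e_s|^2\le\tau^{-2}(n|t-s|+1),\qquad\|\tilde e_t\|_\ell\le C_\ell\,n^{1/4}.\tag{3.2}$$

*Proof.* By definition, $\int_IV_t\tilde e_t\tilde e_t^\intercal\,dt\le\mathrm{Id}$. View a test tensor $U$ as a matrix whose rows are indexed by its first slot. Then

$$\Big|\int_I\langle U^\intercal\tilde e_t,w_t\rangle\,dt\Big|^2\le\int_IV_t|U^\intercal\tilde e_t|^2dt\int_I\frac{|w_t|^2}{V_t}dt\le|U|^2\int_I\frac{|w_t|^2}{V_t}dt.$$

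This proves (3.1). The first bound in (3.2) follows from $\Sigma\ge\tau^2\mathrm{Id}$.

For the second, take an interval $I'\subset I$ of length $n^{-1/2}$ containing $t$. By the first bound, $\tilde e_t$ is within $Cn^{1/4}$ of the average of $\tilde e$ over $I'$. By (3.1), that average has squared norm at most $n\int_{I'}V_s^{-1}ds$, which has every $L^\ell$ norm at most $C_\ell\sqrt n$. ∎

### 3.2. Expanding in cumulants

Let $K^x_j(\mathbf s)$ be the joint cumulant of $V^x_{s_1},\dots,V^x_{s_j}$, and let $\dot K^x_j$ be its derivative in $x$. We prove the next lemma in Appendix A.

**Lemma 3.3.** *For each $j\ge1$ there is a random kernel $\Gamma_j$, a functional of $W$, such that*

$$\frac d{dx}\int f\,dP_x=\sum_{i=1}^{j-1}\frac1{i!}\,\mathbb E\int_{I^i}\dot K^x_i(\mathbf s)\,\partial_{\mathbf s}\Psi(\Sigma)\,d\mathbf s+\mathbb E\int_{I^j}\Gamma_j(\mathbf s)\,\partial_{\mathbf s}\Psi(\Sigma)\,d\mathbf s.\tag{3.3}$$

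*For each finite $\ell$, uniformly in $x$,*

$$|\dot K^x_j(\mathbf s)|+\|\Gamma_j(\mathbf s)\|_\ell\le Ce^{-c\operatorname{diam}(\mathbf s)/\epsilon}.\tag{3.4}$$

**Proposition 3.4.** *Suppose that a regular family satisfies one of the following conditions.*

*(i) The functions $K^x_1,\dots,K^x_{j-1}$ do not depend on $x$. For $j=1$ this is no restriction.*

*(ii) We have $j=3$, and the two numbers $\mathbb EV^x_0$ and $\int_{\mathbb R}K_2^x(0,t)\,dt$ do not depend on $x$.*

*Then*

$$\mathrm{TV}(P_x,P_{x'})^2\le C|x-x'|^2\,L\sqrt n\,(n\epsilon^2)^{j-1}.$$

*Proof.* It suffices to bound (3.3) by $C\sqrt L\,n^{1/4}(\epsilon\sqrt n)^{j-1}$ when $|f|\le1$. In that case $|M_j|\le C$.

By Lemma 3.1, the last term of (3.3) equals $\mathbb E\langle M_j,\int_I\tilde e_t\otimes w_t\,dt\rangle$, where

$$w_t=\tilde e_t\otimes\int_{I^{j-1}}\Gamma_j(t,s_2,\dots,s_j)\,\tilde e_{s_2}^{\otimes2}\otimes\cdots\otimes\tilde e_{s_j}^{\otimes2}\,ds_2\cdots ds_j.$$

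The Minkowski and Hölder inequalities, with (3.2) and (3.4), give $\|w_t\|_4\le Cn^{1/4}(\epsilon\sqrt n)^{j-1}$. By (3.1),

$$\mathbb E\Big|\int_I\tilde e_t\otimes w_t\,dt\Big|\le\Big(\int_I\|w_t\|_4^2\,\|V_t^{-1}\|_2\,dt\Big)^{1/2}\le C\sqrt L\,\sup_t\|w_t\|_4.\tag{3.5}$$

This settles case (i), where all the other terms vanish.

In case (ii), only the term $i=2$ remains. Put $\dot K(t)=\dot K_2^x(0,t)$. This function is even, has integral zero, and is bounded by $Ce^{-c|t|/\epsilon}$. Since $M_2$ is symmetric,

$$\partial_t^2\Psi+\partial_s^2\Psi-2\partial_t\partial_s\Psi=\big\langle M_2,(\tilde e_t+\tilde e_s)^{\otimes2}\otimes(\tilde e_t-\tilde e_s)^{\otimes2}\big\rangle.$$

Integrate against $\dot K(t-s)$, expand one factor $\tilde e_t+\tilde e_s$, and use the symmetry in $s,t$. We obtain

$$\iint_{I^2}\dot K(t-s)\,\partial_t\partial_s\Psi\,ds\,dt=\int_Ib(t)\,\partial_t^2\Psi\,dt-\Big\langle M_2,\int_I\tilde e_t\otimes w'_t\,dt\Big\rangle,$$

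where

$$b(t)=\int_I\dot K(t-s)\,ds,\qquad w'_t=\int_I\dot K(t-s)\,(\tilde e_t+\tilde e_s)\otimes(\tilde e_t-\tilde e_s)^{\otimes2}\,ds.$$

Because $\dot K$ has integral zero, $b(t)=-\int_{\mathbb R\setminus I}\dot K(t-s)\,ds$, so $\int_I|b|\le C\epsilon^2$. Also $\mathbb E|\partial_t^2\Psi|\le C\,\mathbb E|\tilde e_t|^4\le Cn$. The first term therefore contributes at most $Cn\epsilon^2$.

For the second term, (3.2) and $n\epsilon\ge1$ give

$$\|w'_t\|_4\le Cn^{1/4}\epsilon(n\epsilon+1)\le Cn^{1/4}\,n\epsilon^2.$$

Applying (3.5) to $w'$ finishes the proof. ∎

The same estimates limit any method that starts by reconstructing the volatility path from prices.

**Corollary 3.5.** *Under (H3), $\operatorname{Var}\big(\mathbb E[\log\sigma_t\mid Y]\big)\le Cn\epsilon^2$ for every $t\in I$.*

*Proof.* For bounded $f$, (2.6) gives

$$\mathbb E[Z_tf(Y)]=\sqrt\omega\;\mathbb E\int_Ie^{-\lambda|t-s|/\epsilon}\,V_s\,\partial_s\Psi(\Sigma)\,ds.$$

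By Lemma 3.1 and (3.2), this is at most $C\epsilon\sqrt n\,\|f(Y)\|_2$ in absolute value. Duality gives $\|\mathbb E[Z_t\mid Y]\|_2\le C\epsilon\sqrt n$, and $\log\sigma_t$ is affine in $Z_t$. ∎

## 4. A three-moment calibration

In this section (H3) is in force.

### 4.1. The long-run cumulants

For times $s_1,s_2,s_3$, put $c_{ij}=\exp(\omega e^{-\lambda|s_i-s_j|/\epsilon})-1$. The formula for lognormal moments gives

$$K_2=\mu^2c_{12},\qquad K_3=\mu^3(c_{12}c_{23}+c_{12}c_{13}+c_{13}c_{23}+c_{12}c_{13}c_{23}).\tag{4.1}$$

Define $\Lambda_1=\mu$ and $\Lambda_i=\int_{\mathbb R^{i-1}}K_i(0,\epsilon y)\,dy$ for $i=2,3$. These depend only on $\theta$.

**Lemma 4.1.** *Let $\alpha(\omega)=\int_0^1(e^{\omega x}-1)\,dx/x$. Then*

$$\Lambda_2=\frac{2\mu^2\alpha(\omega)}\lambda,\qquad\frac{\Lambda_1\Lambda_3}{\Lambda_2^2}=3+\frac32R(\omega),$$

*where $\alpha'>0$ and $R$ is smooth with $R'>0$. Consequently, $(\Lambda_1,\dots,\Lambda_k)$ is injective on $\Theta_k$, with a Lipschitz inverse.*

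*Proof.* The formula for $\Lambda_2$ is a change of variables, and $\alpha'(\omega)=(e^\omega-1)/\omega$.

For $\Lambda_3$, order the three times, and let $x,y\in\,]0,1[$ be the correlations of $Z$ across the two gaps. Then $c_{12}=e^{\omega x}-1$, $c_{23}=e^{\omega y}-1$ and $c_{13}=e^{\omega xy}-1$, and

$$\Lambda_3=6\lambda^{-2}\iint K_3\,\frac{dx\,dy}{xy}.$$

The first product in (4.1) integrates to $\alpha^2$. The second and third each give

$$\int_0^1\frac{e^{\omega x}-1}x\,\alpha(\omega x)\,dx=\int_0^\omega\alpha'\alpha=\frac{\alpha^2}2.$$

Let $X$ have density $(e^{\omega x}-1)/(\alpha x)$ on $]0,1[$. The fourth product gives $\alpha^2R$, where

$$R(\omega)=\sum_{m\ge1}\frac{\omega^m}{m!}\,(\mathbb E_\omega X^m)^2.$$

Thus $\Lambda_3=6\mu^3\lambda^{-2}\alpha^2(2+R)$. Next,

$$\partial_\omega\mathbb E_\omega X^m=\operatorname{Cov}_\omega\Big(X^m,\frac X{1-e^{-\omega X}}\Big)\ge0,$$

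because both functions of $X$ are increasing. Hence $R'>0$. The formulas now recover $\mu$ from $\Lambda_1$, then $\omega$ from $\Lambda_2$ if $k=2$ or from the ratio if $k=3$, and finally $\lambda$. Each step is Lipschitz on the compact sets involved. ∎

### 4.2. Derivation of the estimator

For an integer $b\ge1$, let $h=2b/n$ and $J=\lfloor L/h\rfloor$. Define

$$w(x)=\frac1b\sum_{i=1}^b\mathbf 1\Big\{\frac i{2b}<x\le\frac{b+i}{2b}\Big\},\qquad \bar w=\int w^2,\qquad\psi=\frac{w^2}{\bar w}.$$

The function $w$ is unimodal and supported in $[0,1]$, with $0\le w\le1$ and $\int w=1/2$. Therefore $\bar w\ge1/4$, and $\psi$ is a probability density bounded by $4$, with total variation at most $8$.

The pre-averaged returns

$$U_j=\frac1{b\sqrt{h\bar w}}\sum_{i=1}^b\big(Y_{2bj+b+i}-Y_{2bj+i}\big),\qquad0\le j<J,$$

use only quotes up to time $0$. Given $V$, they are independent centered Gaussian variables with variances

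$$X_j=\int_0^1\psi(x)V_{-L+(j+x)h}\,dx+\varsigma,\qquad\varsigma=\frac{4\tau^2}{nh^2\bar w}.\tag{4.2}$$

For $i=1,2,3$, set

$$\mathsf m_i(\theta)=\mathbb E_\theta X_0^i,\qquad \hat{\mathsf m}_i=\frac1{(2i-1)!!\,J}\sum_jU_j^{2i}.$$

Let $\hat\theta$ be a measurable minimizer of $|\hat{\mathsf m}-\mathsf m(\theta)|$ over $\Theta_k$. If $J=0$, let it be any fixed point of $\Theta_k$. Finally, define

$$\Delta_k=\min\Big\{1,\ \frac{\epsilon+n^{-1/2}(n\epsilon^2)^{1-k}}L\Big\}.\tag{4.3}$$

**Proposition 4.2.** *There is $r_0\in\,]0,1]$, depending only on $\Theta_k$, such that the choice $b=\lceil\frac n2\max(\epsilon/r_0,n^{-1/2})\rceil$ gives*

$$\mathbb E|\hat\theta-\theta|^2\le C\Delta_k,\qquad\mathbb E(\hat\mu-\mu)^2\le C\Delta_1.$$

*Proof.* Put $r=\epsilon/h\le r_0$. We have $h\asymp\max(\epsilon,n^{-1/2})$ and $\varsigma\le16\tau^2$. Treating $\epsilon\ge n^{-1/2}$ and $\epsilon<n^{-1/2}$ separately shows that $1\wedge(r^{2-2i}h/L)\asymp\Delta_i$ for $i=1,2,3$. Since $\Theta_k$ is bounded, we may assume $h\le L$.

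**CLAIM 1:** $\mathbb E|\hat{\mathsf m}-\mathsf m(\theta)|^2\le Ch/L$.

Given $V$, the statistic $\hat{\mathsf m}_i$ has mean $J^{-1}\sum_jX_j^i$. Its conditional variance has expectation at most $C/J$. The Markov property and (2.4) give

$$|\operatorname{Cov}(X_j^i,X_{j'}^i)|\le Ce^{-\lambda(|j-j'|-1)/r}\qquad(j\ne j').$$

Hence the conditional mean also has variance at most $C/J$, which proves the claim.

Now let $\Lambda_i^h(\theta)$ be the $i$-th cumulant of $X_0-\varsigma$ divided by $r^{i-1}\int\psi^i$. Note that $1\le\int\psi^i\le16$.

**CLAIM 2:** $\Lambda^h_i-\Lambda_i$ is Lipschitz on $\Theta_k$ with constant $Cr$, where $C$ does not depend on $r_0$.

For $i=1$ the difference vanishes. For $i=2,3$, multilinearity and stationarity give

$$\Lambda^h_i=\int_{\mathbb R^{i-1}}K_i(0,\epsilon y)\,\frac{\int\psi(x)\prod_l\psi(x+ry_l)\,dx}{\int\psi^i}\,dy.$$

The fraction does not depend on $\theta$. It differs from $1$ by at most $Cr|y|$, by the bounds on $\psi$. By (4.1), $|\nabla_\theta K_i(0,\epsilon y)|\le Ce^{-c|y|}$. The claim follows because $\Theta_k$ is convex.

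By Lemma 4.1 and Claim 2, for small $r_0$ we have

$$|\hat\theta-\theta|\le C\max_{i\le k}|\Lambda^h_i(\hat\theta)-\Lambda^h_i(\theta)|.$$

Cumulants are polynomials in the moments, which are bounded on $\Theta_k$. Also $|\mathsf m(\hat\theta)-\mathsf m(\theta)|\le2|\hat{\mathsf m}-\mathsf m(\theta)|$. Therefore

$$|\hat\theta-\theta|\le Cr^{1-k}|\hat{\mathsf m}-\mathsf m(\theta)|,\qquad|\hat\mu-\mu|\le2|\hat{\mathsf m}-\mathsf m(\theta)|.$$

Claim 1 finishes the proof. ∎

## 5. Accuracy results

### 5.1. The expOU model

In this subsection, suprema run over $\theta\in\Theta_k$ and $\rho\in[-1,1]$. Let $\mathcal R=\inf_\nu\sup\operatorname{Reg}(\nu)$, with the infimum taken over data-driven strategies.

**Theorem 5.1.** *Assume (H1)–(H3), and let $\Delta_k$ be as in (4.3). Put $\Delta=\Delta_k$ if $\phi<1$, and $\Delta=\Delta_1$ if $\phi=1$. With infima over all estimators,*

$$\inf_{\hat\theta}\sup\mathbb E|\hat\theta-\theta|^2\asymp\Delta_k,\qquad\inf_{\hat z}\sup\mathbb E\big(\hat z-z_0(0)\big)^2\asymp\Delta,\qquad\mathcal R+\epsilon^2\asymp\Delta+\epsilon^2.$$

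*If $k=3$, the minimax squared error for $\omega$ alone, or for $\lambda$ alone, is at least $c\min\{1,L^{-1}n^{-5/2}\epsilon^{-4}\}$. All the lower bounds already hold with $\rho=0$.*

*Proof.* By (2.3) and Proposition 2.1, the assertions about $z_0(0)$ and $\mathcal R$ follow once the minimax squared error for $G$ is shown to have order $\Delta$, attained with data up to time $0$. The upper bounds for $\theta$ and $G$ follow from Proposition 4.2 and (2.2). For $\phi=1$ we use $G=\gamma\mu$.

For the lower bounds, take $\rho=0$. Then $Z^0$ is independent of $Y$ and has a fixed law, so the total variation distance between two laws of the data equals that between the laws of $Y$.

Fix $(\mu_*,\omega_*,\lambda_*)$ in the relative interior of $\Theta_k$. Suppose that a smooth curve $\theta(x)$ starting there satisfies

$$\mathrm{TV}(P_0,P_x)^2\le Cx^2/\delta\qquad(0\le x\le x_0).$$

Applying (2.7) at $x=c(1\wedge\sqrt\delta)$ shows that every smooth functional with nonzero derivative along the curve at $x=0$ has minimax squared error at least $c(1\wedge\delta)$. We use two curves.

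*First curve.* Let $\mu(x)=\mu_*e^{x\sqrt{\omega_*}}$ and keep the other coordinates fixed. This amounts to replacing $Z$ by $Z+x$. By Girsanov's theorem, the relative entropy between the laws of these processes on $I$ is

$$x^2\Big(\frac12+\frac{\lambda_*(L+T)}{4\epsilon}\Big).$$

Data processing and Pinsker's inequality allow $\delta=\epsilon/L$. Both $\mu$ and $G$ have nonzero derivative along this curve.

*Second curve.* The choice depends on $k$.

- If $k=1$, use the first curve again.
- If $k=2$, use $\theta(x)=(\mu_*,\omega_*+x,\lambda_*)$, along which $\mathbb EV_0$ is constant.
- If $k=3$, use
$$\theta(x)=\Big(\mu_*,\ \omega_*+x,\ \lambda_*\frac{\alpha(\omega_*+x)}{\alpha(\omega_*)}\Big),$$
along which $\Lambda_1$ and $\Lambda_2$ are constant by Lemma 4.1.

These are regular families. Proposition 3.4 with $j=k$ allows $\delta=L^{-1}n^{-1/2}(n\epsilon^2)^{1-k}$. For $k\ge2$, the derivative of $\omega$ is nonzero, and by (2.2) so is that of $G$ when $\phi<1$. For $k=3$, the derivative of $\lambda$ is nonzero as well. When $\phi=1$, we bound the error for $G$ by the choice made for $k=1$, which is available in every $\Theta_k$.

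Taking the larger of the two lower bounds completes the proof. ∎

**Corollary 5.2.** *Assume (H1)–(H3) with $k=3$ and $\phi<1$.*

*(a) If $L$ is fixed and $\epsilon\to0$, then $\mathcal R\asymp\min\{1,\epsilon+n^{-5/2}\epsilon^{-4}\}$, with constants depending on $L$. The minimax regret tends to zero if and only if $\epsilon n^{5/8}\to\infty$. The same holds for the minimax error in $\lambda$.*

*(b) For small $\epsilon$, the smallest $L$ that allows a minimax regret $O(\epsilon^2)$, or a root-mean-square error $O(\epsilon)$ in $z_0(0)$, has order $\epsilon^{-1}+n^{-5/2}\epsilon^{-6}$.*

*Proof.* For (a), note that $\epsilon^2=o(\Delta_3)$. For (b), solve $\Delta_3\le C\epsilon^2$ for $L$. ∎

ET's first-order correction has size $O(\epsilon)$. Part (b) gives the amount of data needed to bring the calibration error down to that size.

We do not claim that ET's data lie beyond the threshold. With units restored, the noise window is about $\tau/\sqrt{\mu n}$. Taking $\tau$ equal to their mean spread puts it below one second, whereas their fitted mean-reversion time is about a minute. This rough comparison suggests that $\epsilon/L$ is the dominant term for their sample.

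### 5.2. An unknown volatility function

ET's theory allows a general function of the factor. We now show that consistency at $\epsilon=n^{-\beta}$ with $\beta>1/2$ is lost in that generality. In place of (H3), take $d=2$, $\lambda=1$ and $V_t=F(Z_t)$. Here $F$ is an unknown member of the class $\mathcal S$ of Lipschitz functions from $\mathbb R^2$ to $[1/2,3/2]$.

**Theorem 5.3.** *Assume (H1), (H2) and $\phi<1$. Fix $L$ and let $n\to\infty$.*

*(a) If $\epsilon\to0$ and $\epsilon\sqrt n\to\infty$, there are data-driven strategies whose regret tends to zero for every $F\in\mathcal S$ and every $\rho$.*

*(b) Let $\beta\in\,]1/2,1]$ and $\rho=0$. There are smooth $F_0,F_\pi\in\mathcal S$, not depending on $n$, with the following property. If $\epsilon\le n^{-\beta}$, the total variation distance between the two laws of the data tends to zero, and*

$$\liminf_{n\to\infty}\ \inf_{\nu\ \text{data-driven}}\ \max_{F\in\{F_0,F_\pi\}}\operatorname{Reg}(\nu)>0.$$

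*Proof.* (a) In Section 4.2, take $b=\lceil n^{3/4}\epsilon^{1/2}\rceil$. Then $nh^2\to\infty$ and $h/\epsilon\to0$. Let $\hat G$ be the projection onto $\mathcal G$ of

$$\frac{\gamma}{J\,\mathbb E|\xi_1|^p}\sum_j|U_j|^p.$$

Given $V$, this statistic has mean $\gamma J^{-1}\sum_jX_j^{p/2}$ and variance $O(1/J)$. By (4.2), for $t$ in the $j$-th block,

$$\|X_j-V_t\|_2\le C_F\sqrt{h/\epsilon}+\varsigma\to0.$$

By (2.4), the time average of $V^{p/2}$ over the blocks tends to $\mathbb E\sigma_0^p$ in $L^2$. Hence $\hat G\to G$ in $L^2$, and Proposition 2.1(b) applies.

(b) Identify $\mathbb R^2$ with $\mathbb C$, and put $\zeta(z)=z/\sqrt{1+|z|^2}$. Choose an integer $m\ge2$ with $m(2\beta-1)>1/2$. For $0<\eta\le1/4$ and $x\in[0,\pi]$, define

$$F_x=1+\eta\operatorname{Re}\big(\zeta+e^{ix}\zeta^m\big).$$

This is a regular family in $\mathcal S$.

Expand a mixed moment of $V-1$, at arbitrary times, into products of the factors $\zeta$, $\bar\zeta$, $e^{ix}\zeta^m$ and $e^{-ix}\bar\zeta^m$. Give these factors the degrees $1,-1,m,-m$. The law of the whole process $Z$ is invariant under rotations, so only products of total degree zero contribute.

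Suppose such a product carries a phase $e^{ilx}$ with $l\ne0$. It then contains at least $|l|$ factors of degree $\pm m$ and at least $m|l|$ factors of degree $\pm1$, hence at least $m+1$ factors. Thus $K_1^x,\dots,K_m^x$ do not depend on $x$. Proposition 3.4(i), with $j=m+1$, gives

$$\mathrm{TV}(P_0,P_\pi)^2\le CL\,n^{1/2-m(2\beta-1)}\to0.$$

In $\mathbb E(V_0-1)^{m+1}$, the only terms depending on $x$ come from $e^{ix}\zeta^m\bar\zeta^m$ and its conjugate. They sum to $2^{-m}(m+1)\eta^{m+1}\,\mathbb E|\zeta(Z_0)|^{2m}\cos x$. The binomial series therefore gives

$$\mathbb EF_0(Z_0)^{p/2}-\mathbb EF_\pi(Z_0)^{p/2}=\binom{p/2}{m+1}\,2^{1-m}(m+1)\,\mathbb E|\zeta(Z_0)|^{2m}\,\eta^{m+1}+O(\eta^{m+2}).$$

The leading coefficient is nonzero because $1/2<p/2<1$. Fix $\eta$ small enough that the two models have different values of $G$. Then (2.7) and Proposition 2.1(c) give the conclusion. ∎

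## 6. Conclusions

We determined the best accuracy that execution under fast mean-reversion can reach when an expOU volatility is calibrated from quotes with Gaussian noise. With known parameters, the leading-order strategy has regret $O(\epsilon^2)$. With all three parameters unknown, strictly concave impact and a fixed window, faster mean-reversion helps only until $\epsilon\asymp n^{-1/2}$. The minimax regret then increases, and it has order one once $\epsilon=O(n^{-5/8})$. For an unknown volatility function, the critical exponent is $1/2$.

We have not identified the leading constants or treated leverage. We also leave open the boundary case $\epsilon\asymp n^{-1/2}$ in Theorem 5.3, and the rates when $\rho$ is known to stay away from zero, in which case observed liquidity carries information about volatility.

## Appendix A. On the cumulant expansion

*Proof of Lemma 3.3.* Call a measurable field $X(\mathbf s)$ of Malliavin smooth functionals of $W$ *local* if, for every $m\ge0$ and every finite $\ell$,

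$$\|D^m_{\mathbf u}X(\mathbf s)\|_\ell\le C\epsilon^{-m/2}e^{-c\operatorname{diam}(\mathbf s,\mathbf u)/\epsilon}.$$

The constants may depend on $m$ and $\ell$, but not on $x$ or $\epsilon$.

The variables $Z^x_t$ and $\frac d{dx}Z^x_t$ are Wiener integrals with kernels bounded by $C\epsilon^{-1/2}e^{-c|t-u|/\epsilon}$. By the chain rule and the growth conditions on $F$, both $V^x_t$ and $\Gamma_1(t):=\frac d{dx}V_t^x$ are local. Define recursively

$$\Gamma_{j+1}(\mathbf s,t)=\int_{\mathbb R}\mathbb E[D_u\Gamma_j(\mathbf s)\mid\mathcal F_u]\cdot D_uV_t\,du.$$

Suppose that $\Gamma_j$ is local. Apply $D^m_{\mathbf u}$ to the integrand, using the Leibniz rule and the commutation rule of Section 2.3. Each resulting term splits $\mathbf u$ into two tuples $\mathbf u'$ and $\mathbf u''$. By the Hölder and Jensen inequalities, its $L^\ell$ norm is at most

$$C\epsilon^{-1-m/2}\exp\Big(-\frac c\epsilon\big[\operatorname{diam}(\mathbf s,\mathbf u',u)+\operatorname{diam}(t,\mathbf u'',u)\big]\Big).$$

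The two tuples in the bracket share the point $u$. The bracket is therefore at least $\frac12\operatorname{diam}(\mathbf s,t,\mathbf u)+\frac12|t-u|$. Integration in $u$ supplies a factor $C\epsilon$, so $\Gamma_{j+1}$ is local. By induction, every $\Gamma_j$ satisfies (3.4).

We have $\int f\,dP_x=\mathbb E\Psi(\Sigma)$, and the derivatives of $\Psi$ are bounded. Hence

$$\frac d{dx}\int f\,dP_x=\mathbb E\int_I\Gamma_1(t)\,\partial_t\Psi(\Sigma)\,dt.$$

The chain rule gives $D_u[\partial_{\mathbf s}\Psi(\Sigma)]=\int_I\partial_t\partial_{\mathbf s}\Psi(\Sigma)\,D_uV_t\,dt$. By (2.6),

$$\mathbb E[\Gamma_i(\mathbf s)\,\partial_{\mathbf s}\Psi]=\mathbb E\Gamma_i(\mathbf s)\;\mathbb E\,\partial_{\mathbf s}\Psi+\mathbb E\int_I\Gamma_{i+1}(\mathbf s,t)\,\partial_t\partial_{\mathbf s}\Psi\,dt.$$

Iterating proves (3.3) with $\mathbb E\Gamma_i$ in place of $\dot K_i^x/i!$. Since $\partial_{\mathbf s}\Psi$ is symmetric in $\mathbf s$, it remains to identify the symmetrization of $\mathbb E\Gamma_i$.

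Let $\psi$ be bounded with compact support. Put $X=\int\psi(t)V_t^x\,dt$ and $b_i=\int\psi^{\otimes i}\,\mathbb E\Gamma_i$. The same computation, with $X^m$ in place of $\Psi(\Sigma)$, terminates after $m$ steps and gives

$$\frac d{dx}\mathbb EX^m=\sum_{i=1}^mb_i\,\frac{m!}{(m-i)!}\,\mathbb EX^{m-i}.$$

For the formal power series $\mathcal M(y)=\sum_my^m\,\mathbb EX^m/m!$, this says that $\frac d{dx}\log\mathcal M(y)=\sum_ib_iy^i$. By the definition of cumulants, $i!\,b_i=\int\psi^{\otimes i}\dot K_i^x$.

Polarization shows that the symmetrization of $\mathbb E\Gamma_i$ equals $\dot K_i^x/i!$ almost everywhere. This proves (3.3). Since $\dot K_i^x$ is continuous in the times, it also gives the remaining bound in (3.4). ∎
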